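\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ball}{Ball}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\tM}{\widetilde{M}}

\title{Individual Privacy Filters for Geo-Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study fully adaptive composition under geo-privacy. The filter of Liang and Yi charges every user the cost of a query at its worst possible input. We extend their theorem so that a query can instead be charged at the user's own, secret, input. A user whose own charges fit the budget returns exact samples from the requested mechanisms, and the interaction satisfies concentrated geo-privacy for all inputs and any number of rounds. For arbitrary mechanisms on components of bounded doubling dimension, the privacy parameter exceeds the budget by a factor $O(\log\Phi)$, where $\Phi$ is the aspect ratio of the domain. This is optimal in the worst case, even on the line, whereas filters that can only answer or halt need $\Omega(\Phi^2)$. The bound follows from an integral formula that also covers unbounded and continuous domains. For repeated range counting over $N$ locations, we exhibit a regime where the mean squared error is $\Omega(N)$ times smaller than under any public budgeting of single-component queries.
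\end{abstract}

\section{Introduction}
Differential privacy (DP) \cite{DMNS06} asks that similar inputs produce similar output distributions. Geo-privacy (GP) \cite{CABP13} and its concentrated form (CGP) \cite{LY23} measure similarity with a metric, which suits data such as locations held by individual users. When an analyst chooses queries and their privacy parameters adaptively, each user needs a \emph{privacy filter} to keep the whole interaction within a guarantee fixed in advance.

Liang and Yi \cite{LY26} provide such filters on every metric space. Their filter for CGP charges a query $M$ its worst-case cost $\mathcal R(M)$, a supremum over pairs of inputs. They prove that halting before the charges exceed $B$ gives $B$-CGP \cite[Theorem 4.4]{LY26}.

For most users this charge is far too high. A noisy range indicator has cost proportional to $1/\Delta^2$ at a point at distance $\Delta$ from the boundary, yet everyone pays the price of a point next to the boundary. Liang and Yi recover part of the difference by first spending some privacy to find out which users are far away. One would prefer to let each user compute their own charge. But the charges are then secret, and a user who halts reveals them. This leads to our question: \textit{Can users be charged only for the cost at their own data, and how much does the guarantee lose as a result?}

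Our answer has three parts.
\begin{enumerate}
\item An \emph{individual filter} (Theorems~\ref{thm:cgp} and~\ref{thm:gp}). A user who is over budget does not halt. The user answers a smoothed query, at a resolution equal to the distance to the set of inputs that are still within budget. If the budget permits loss $b(s)$ against inputs at distance $s$, then the filter is $\rho$-CGP with
\[
\rho=K\int_0^\infty \frac{b(s)}{s^3}\,ds .
\]
Here $K$ depends only on the dimension of one data component, and it is an absolute constant for real-valued Gaussian queries with additive charges. The usual budget $b(s)=Bs^2$ gives $\rho=O(KB\log\Phi)$ on a domain of aspect ratio $\Phi\ge2$. Worst-case charges remain available at no loss, so the theorem of \cite{LY26} is a special case.
\item \emph{Lower bounds} (Section~\ref{sec:lower}). No protocol avoids the factor $\log\Phi$. Filters that only answer or halt, including that of \cite{LY26}, need a factor $\Phi^2$. On an interval, when $b(s)/s^2$ is nondecreasing, an individual filter exists if and only if the integral converges at $0$.
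\item A \emph{gain in accuracy} (Section~\ref{sec:app}). For $T$ range counts over $N$ locations and $n$ well-spread users, the mean squared error drops from $\Omega(T/(n\rho))$ to $O(T/(Nn\rho))$ when $\rho\le N^{-2}$ and $n,T$ are large.
\end{enumerate}
The results are theoretical. Our constants are large and have not been optimized, and we report no experiments. Proofs omitted from the main text are in Appendix~\ref{app}.

\section{Related Work}
Privacy filters originate in \cite{RRUV16}. They were developed for R\'enyi DP in \cite{FZ21}, for approximate DP in \cite{WRRW23}, and for metric spaces in \cite{LY26}, which is our starting point. More recent filters use the full privacy profile of each query \cite{RHL26,TKRH26}, the realized outputs \cite{TVC26a,TVC26b}, or target charging \cite{ATC26}. These filters act by deciding when to stop, so they face the obstruction in Lemma~\ref{lm:stop}.

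The closest idea is the individual filter of Feldman and Zrnic \cite{FZ21}, which silently drops a record once its own charges are used up. Its analysis compares a record with the absence of that record. In GP, two nearby inputs may run out of budget at different times, and their outputs must still be close in proportion to their distance. Per-instance losses were studied in \cite{Wan19}, and \cite{Cum23} asks for a filter based on them. Our charges compare an input with inputs at every distance, so we treat a metric version of that question. Smooth sensitivity for GP \cite{LY24} adapts the noise of one query to its pointwise Lipschitz constant, and \cite{LY26} asks whether such mechanisms can increase privacy savings. For Gaussian queries and the usual budget, our charge is proportional to the square of the pointwise Lipschitz constant.

Our techniques come from Lipschitz extension. Borgs et al.\ \cite{BCSZ18} extend one pure DP mechanism from a fixed subset at a factor $2$ in $\varepsilon$. Here the subset shrinks adaptively, and the losses of all the extensions must be summed. Smoothing at the scale of the distance to a set is Whitney's idea \cite{Whi34}; see \cite{LN05} for doubling spaces. Raising a partition of unity to a high power goes back to \cite{JLS86} and is used for doubling spaces in \cite{BDS18}. Changing a function only where its local Lipschitz behavior is bad is known as Lipschitz truncation \cite{AF84}. What we add is the accounting across rounds and a way to interpolate distributions that controls all R\'enyi orders at once.

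\section{Preliminaries}
\subsection{Definitions and Notation}
We write $M(x)$ both for the output of a mechanism and for its distribution. For $\alpha>1$, the R\'enyi divergence is $D_\alpha(P\|Q)=\frac1{\alpha-1}\log\int P^\alpha Q^{1-\alpha}$. It is nonnegative and nondecreasing in $\alpha$. Let
\[
\sigma(P,Q)^2:=\sup_{\alpha>1}\frac{\max\{D_\alpha(P\|Q),D_\alpha(Q\|P)\}}{\alpha},\qquad
\sigma_\infty(P,Q):=\max\{D_\infty(P\|Q),D_\infty(Q\|P)\}.
\]
For example, $\sigma(\N(a,I),\N(a',I))^2=\|a-a'\|^2/2$. If either quantity is finite, then $P$ and $Q$ have the same null sets.

\begin{definition}[GP and CGP \cite{CABP13,LY23}]
Let $\Lambda\in(0,\infty]$. A mechanism $M$ is $(\rho,\Lambda)$-CGP if $\sigma(M(x),M(x'))^2\le\rho\dist(x,x')^2$ whenever $\dist(x,x')\le\Lambda$. It is $(\varepsilon,0,\Lambda)$-GP if $\sigma_\infty(M(x),M(x'))\le\varepsilon\dist(x,x')$ for these pairs. The least such $\rho$ and $\varepsilon$ are $\mathcal R_\Lambda(M)$ and $\mathcal E_\Lambda(M)$. We omit $\Lambda$ when it is infinite.
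\end{definition}

As in \cite{LY26}, a user holds $x\in U=\prod_lU_l$, with $\dist(x,x')=\sup_l\dist_l(x(l),x'(l))$. Pairs at infinite distance impose no constraint. In each round the analyst picks a query from its own coins and the earlier answers of all users. A protocol is private if, for every analyst, all data of the other users, and every finite number of rounds, the transcript is a private function of $x$. To avoid questions of measurability, queries come from an arbitrary countable family.

Balls are closed. A space has \emph{doubling dimension at most} $k\ge1$ if every ball is covered by $2^k$ balls of half the radius. A ball of radius $R\ge s$ then contains at most $(4R/s)^k$ points with pairwise distances greater than $s$. The \emph{aspect ratio} $\Phi$ is the diameter divided by the infimum of the nonzero distances. The letter $C$ denotes absolute constants, and $0/0=0$.

\subsection{Two Standard Facts}
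The first fact is the argument behind group privacy in \cite{BS16}. The second is the supermartingale argument of \cite{FZ21,LY26}. Appendix~\ref{app:standard} recalls both proofs.

\begin{lemma}\label{lm:tri}
Both $\sigma$ and $\sigma_\infty$ satisfy the triangle inequality.
\end{lemma}

\begin{lemma}\label{lm:comp}
Suppose two interactions differ only in that, given the history, one user's answer in round $t$ has distribution $P_t$ in the first and $P'_t$ in the second. If $\sum_t\sigma(P_t,P'_t)^2\le c$ along every history, then the two transcripts satisfy $\sigma^2\le c$. The same holds with $\sigma_\infty$ in place of $\sigma^2$.
\end{lemma}

\section{Individual Privacy Filters}
\subsection{Filtering via Smoothing}
The analyst marks each query as \emph{public} or \emph{individual}. Public queries are arbitrary, and their worst-case costs are charged to a budget $B_0$ as in \cite{LY26}. We number the individual queries $M_1,M_2,\dots$. Each $M_t$ reads one component $l_t$, and we put
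\[
\sigma_t(x,x'):=\sigma\big(M_t(x(l_t)),M_t(x'(l_t))\big).
\]
The budget for individual queries is a \emph{profile}, that is, a nondecreasing function $b:[0,\infty)\to[0,\infty)$ with $b(0)=0$.

\begin{definition}[Solvent inputs]\label{def:solvent}
Under the \emph{cumulative rule}, the set $S_t$ of inputs that are solvent at time $t$ consists of those $x$ with
\[
\sum_{j\le t}\sigma_j(x,x')^2\le b(\dist(x,x'))\quad\text{for all }x'\in U.
\]
Under the \emph{additive rule}, $S_t$ consists of those $x$ with
\[
\sum_{j\le t}c_j(x)\le1,\qquad\text{where } c_j(x):=\sup_{x'}\frac{\sigma_j(x,x')^2}{b(\dist(x,x'))}.
\]
\end{definition}

For $b(s)=Bs^2$, the additive rule is the test of \cite{LY26} with the supremum over $x$ removed. The cumulative rule is more permissive. For a fixed sequence of Gaussian queries, it tests the exact loss of the composed mechanism at $x$. Under either rule, $S_t$ decreases with $t$, is determined by the queries, and restricts only components that have been read. So the set $S_t$ is public, although the user's membership in it is secret.

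\begin{definition}[Smoothing]\label{def:smooth}
Let $M$ be a mechanism on a metric space $V$. Fix nonempty sets $W(v,s)\subseteq\Ball(v,9s)$ for $v\in V$ and $s>0$, and let
\[
\omega(v,s):=\sup_{u\in W(v,s)}\sigma(M(u),M(v)).
\]
A \emph{$\kappa$-smoothing} of $M$ is a family of distributions $\tM(v,\lambda)$, $\lambda\ge0$, with $\tM(v,0)=M(v)$ and
\begin{align}
\sigma\big(\tM(v,\lambda),M(v)\big)&\le\kappa\,\omega(v,s),\label{eq:s1}\\
\sigma\big(\tM(v,\lambda),\tM(v',\lambda')\big)&\le\kappa\,\frac rs\,\omega(v,s)\label{eq:s2}
\end{align}
whenever $\lambda,\lambda'\in[s/2,2s]$ and $\max\{\dist(v,v'),|\lambda-\lambda'|\}\le r\le s$.
\end{definition}

\begin{algorithm}[h]
\caption{Individual filter for a user holding $x$}\label{alg}
\begin{algorithmic}[1]
\For{each query received}
\If{it is a public query $M$}
\State add $\mathcal R_\Lambda(M)$ to the public total
\State output a sample from $M(x)$ if the total is at most $B_0$, and NULL otherwise
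\Else\Comment{it is the individual query $M_t$}
\If{$S_t=\emptyset$} output NULL
\Else
\State $\lambda_t(x)\gets\dist(x,S_t)$
\State output a sample from $\tM_t\big(x(l_t),\lambda_t(x)\big)$
\EndIf
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

The protocol is Algorithm~\ref{alg}. A solvent user has $\lambda_t(x)=0$ and runs the requested mechanism unchanged. The value $\lambda_t(x)$ is never released.

\subsection{Filters for CGP, Pure GP and Approximate GP}
For $q\in\{1,2\}$, let $\I_q(b):=\int_0^\infty b(s)s^{-q-1}\,ds$.

\begin{theorem}\label{thm:cgp}
Fix $B_0\ge0$, $\Lambda\in(0,\infty]$ and a profile $b$. With suitable smoothings, Algorithm~\ref{alg} returns an exact sample from $M_t(x(l_t))$ whenever $x\in S_t$, and it satisfies
\[
\big(B_0+K\,\I_2(b),\ \Lambda\big)\text{-CGP}
\]
in each of the following cases.
\begin{enumerate}
\item[(a)] The individual queries are arbitrary mechanisms on components of doubling dimension at most $k$, the rule is cumulative, and $K=2^{O(k)}$.
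\item[(b)] The queries are as in (a), the rule is additive, and $K=O(k^3)$.
\item[(c)] The individual queries have the form $\N(f_t(v),1)$ for real functions $f_t$ on arbitrary metric spaces, the rule is additive, and $K=O(1)$.
\end{enumerate}
\end{theorem}

Taking $b=0$ and only public queries gives \cite[Theorem 4.4]{LY26}. The bound does not depend on the number of rounds, components or users. Individual queries may even have infinite worst-case cost, as the noisy indicator of a disk in $\mathbb R^2$ does.

\begin{theorem}\label{thm:gp}
Replace $\sigma^2$ by $\sigma_\infty$ in the additive rule, and $\mathcal R_\Lambda$ by $\mathcal E_\Lambda$. For arbitrary mechanisms on arbitrary metric spaces, Algorithm~\ref{alg} with suitable smoothings returns an exact sample whenever $x\in S_t$, and it satisfies $(B_0+C\,\I_1(b),0,\Lambda)$-GP.
\end{theorem}

\begin{corollary}\label{cor:log}
Suppose $U$ has aspect ratio $\Phi<\infty$, and use $b(s)=Bs^2$. In each case of Theorem~\ref{thm:cgp}, the protocol is $(\rho,\Lambda)$-CGP with $\rho=B_0+KB(\log\Phi+\frac12)$.
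\end{corollary}
\begin{proof}
Let the nonzero distances lie in $[r_0,D]$, with $D=\Phi r_0$. The profile $B\min(s,D)^2\mathbf 1\{s\ge r_0\}$ defines the same sets $S_t$, and its integral $\I_2$ is $B(\log\Phi+\frac12)$.
\end{proof}

Individual filters for approximate GP follow as well, since $(\rho,\Lambda)$-CGP implies $(\rho\Lambda+2\sqrt{\rho\log(1/\delta)},\delta,\Lambda)$-GP \cite{LY23}.

\subsection{Accounting across Scales}
The next lemma is the core of both theorems. As long as a user stays within distance about $s$ of the solvent set, a single nearby input remains solvent for that whole period. Its budget pays for all the answers given at resolution $s$. We treat CGP with $q=2$, and pure GP with $q=1$ and $\sigma$ read as $\sigma_\infty$ throughout.

\begin{lemma}\label{lm:account}
Suppose every $M_t$ with $S_t\ne\emptyset$ has a $\kappa$-smoothing, where $\kappa\ge1$ and the sets $W$ depend only on the component. Let $\Theta=1$ under the additive rule, and let $\Theta$ be an integer bound on all $|W(v,s)|$ under the cumulative rule. Let $P_t(x)$ be the distribution of the answer to $M_t$ at input $x$. Then for every finite query sequence and all $x,x'$,
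\[
\sum_t\sigma\big(P_t(x),P_t(x')\big)^q\le C\kappa^q\,\Theta\,\I_q(b)\dist(x,x')^q .
\]
\end{lemma}
\begin{proof}
Rounds with $S_t=\emptyset$ contribute nothing, so we discard them. Let $\omega_t(x,s)$ be the value of $\omega(x(l_t),s)$ for $M_t$. We first show that, for all $x$ and $s>0$,
\begin{equation}\label{eq:energy}
\sum_{t:\ \lambda_t(x)\le2s}\omega_t(x,s)^q\le2^q\,\Theta\,b(12s).
\end{equation}
Let $\tau$ be the last time in the sum, and choose $y\in S_\tau$ with $\dist(x,y)\le3s$. Then $\sum_{t\le\tau}\sigma_t(x,y)^q\le b(3s)$. Put
\[
\zeta_t:=\sup_{u\in W(x(l_t),s)}\sigma\big(M_t(u),M_t(y(l_t))\big).
\]
Since $\omega_t(x,s)\le\zeta_t+\sigma_t(x,y)$, it suffices to prove $\sum_{t\le\tau}\zeta_t^q\le\Theta\,b(12s)$. Every $u$ in the supremum is within $12s$ of $y(l_t)$. Under the additive rule, this gives $\zeta_t^q\le c_t(y)b(12s)$, and we sum over $t$. Under the cumulative rule, list each $W(x(l),s)$ as $u_{l,1},\dots,u_{l,\Theta}$, with repetitions if needed. Let $x^{(a)}$ have coordinate $u_{l,a}$ in every component $l$ that is read, and agree with $x$ elsewhere. Then $\dist(x^{(a)},y)\le12s$, so
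\[
\sum_{t\le\tau}\zeta_t^q\le\sum_{a=1}^\Theta\sum_{t\le\tau}\sigma_t(x^{(a)},y)^q\le\Theta\,b(12s).
\]
This proves \eqref{eq:energy}.

Now let $r=\dist(x,x')>0$, so that $|\lambda_t(x)-\lambda_t(x')|\le r$. Put $\bar\lambda_t=\max\{\lambda_t(x),\lambda_t(x')\}$, and let $s$ range over $\{2^ir:i\in\mathbb Z\}$.

\emph{Rounds with $\bar\lambda_t>2r$.} Group them by the $s\ge2r$ with $\bar\lambda_t\in(s,2s]$. Both resolutions then lie in $[s/2,2s]$. By \eqref{eq:s2} and \eqref{eq:energy}, the group contributes at most $(2\kappa r/s)^q\Theta\,b(12s)$.

\emph{Rounds with $\bar\lambda_t\le2r$.} Apply the triangle inequality along
\[
P_t(x),\quad M_t(x(l_t)),\quad M_t(x'(l_t)),\quad P_t(x').
\]
The first distance is zero if $\lambda_t(x)=0$. Group the other rounds by the $s\le r$ with $\lambda_t(x)\in(s,2s]$. By \eqref{eq:s1} and \eqref{eq:energy}, the $q$-th powers of the first distance sum to at most $(2\kappa)^q\Theta\,b(12s)$ in each group. The third distance is symmetric. For the middle one, take $y$ within $3r$ of $x$ that is solvent in the last round with $\bar\lambda_t\le2r$. Comparing both $x$ and $x'$ with $y$ bounds the sum of $q$-th powers by $2^qb(4r)$.

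Since $r/s\ge1$ when $s\le r$, the total over all rounds is at most
\begin{equation}\label{eq:scales}
C\kappa^q\,\Theta\,r^q\sum_s\frac{b(12s)}{s^q}.
\end{equation}
Finally, $b(12s)s^{-q}\le C\int_{12s}^{24s}b(u)u^{-q-1}du$ because $b$ is nondecreasing, and these intervals partition $(0,\infty)$.
\end{proof}

\subsection{Constructing the Smoothings}
If some input is solvent, then its mechanism output is at finite distance from every $M_t(u)$, and this distance is bounded for $u$ in a bounded set. We assume this in the next two lemmas, which are proved in Appendices~\ref{app:max} and~\ref{app:doubling}.

\begin{lemma}\label{lm:max}
Let $V$ be any metric space, and take $W(v,s)=\Ball(v,9s)$. A mechanism $\N(f(v),1)$ has an $8$-smoothing for $\sigma$. An arbitrary mechanism has a $16$-smoothing for $\sigma_\infty$.
\end{lemma}

\begin{lemma}\label{lm:doubling}
Let $V$ have doubling dimension at most $k$. There are sets $W(v,s)$ of size at most $e^{7k}$, independent of the mechanism, for which every mechanism has an $O(k^{3/2})$-smoothing for $\sigma$.
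\end{lemma}

Lemma~\ref{lm:doubling} uses geometric means of densities, whose R\'enyi integrals behave well at every order. One geometric mean may have tiny mass, and normalizing it would destroy the bound. We therefore take the maximum of several means, one of which is always a probability density.

\begin{proof}[Proof of Theorems~\ref{thm:cgp} and~\ref{thm:gp}]
Exactness holds because $\tM(v,0)=M(v)$. Let $\dist(x,x')=r\le\Lambda$. Along any history, the public queries contribute at most $B_0r^q$ to the sum in Lemma~\ref{lm:comp}. By Lemma~\ref{lm:account}, the individual queries contribute at most $C\kappa^q\Theta\,\I_q(b)r^q$. Use Lemma~\ref{lm:doubling} in cases (a) and (b), and Lemma~\ref{lm:max} in case (c) and for pure GP. Lemma~\ref{lm:comp} completes the proof.
\end{proof}

\begin{remark}
On a continuous domain of diameter $D$, the profile $B\min(s,D)^2$ has infinite integral. It can still be used if a small error is acceptable. Replace $\lambda_t$ by $\max(\lambda_t,r_0)$ for some $0<r_0\le D$. Only scales $s\ge r_0/2$ then occur in \eqref{eq:scales}, so the CGP parameter is $B_0+O(KB\log(2D/r_0))$. By \eqref{eq:s1} and \eqref{eq:energy} at $s=r_0$, the answers of a solvent user differ from exact ones by $O(KBr_0^2)$ in total $\sigma^2$. By Lemma~\ref{lm:comp} and Pinsker's inequality, this user's errors change the transcript up to insolvency by $O(r_0\sqrt{KB})$ in total variation.
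\end{remark}

\section{The Cost of Individual Budgeting}\label{sec:lower}
Call a protocol \emph{faithful} for $b$ if, for every fixed sequence of individual queries and every $x$ that is solvent at time $t$ under the additive rule, the answers up to time $t$ are independent exact samples. Such a protocol may keep secret state and may behave arbitrarily otherwise. Additive solvency implies cumulative solvency, so the bounds below apply to both rules.

A \emph{stopping rule} draws a sample from the requested mechanism and either releases it or halts. Its decision may depend on anything, including the data and the sample.

\begin{lemma}\label{lm:stop}
On $\{0,\dots,N\}$, a $\rho$-CGP stopping rule that is faithful for $Bs^2$ has $\rho\ge BN^2$.
\end{lemma}
\begin{proof}
Ask $\N(a\mathbf 1\{v=N\},1)$ with $a^2=2BN^2$. The input $0$ is solvent, so it never halts. All inputs have the same null sets, so no input halts. Comparing $N-1$ with $N$ gives $\rho\ge a^2/2$.
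\end{proof}

Here $\Phi=N$, so Corollary~\ref{cor:log} reduces the factor from $\Phi^2$ to $O(\log\Phi)$. The next theorem, proved in Appendix~\ref{app:line}, shows that no protocol does better in general.

\begin{theorem}\label{thm:line}
Let $h>0$, $J\ge1$ and $s_j=10^jh$. Suppose $U\subseteq\mathbb R$ contains $\{0,h,2h,\dots,s_J\}$, and $b(s)/s^2$ is nondecreasing on $(0,s_J]$. Every $\rho$-CGP protocol that is faithful for $b$ on real-valued Gaussian queries has
\[
\rho\ge\min\Big\{\frac1{s_J^2},\ \frac1{20}\sum_{j=0}^{J-1}\frac{b(s_j/2)}{s_j^2}\Big\}.
\]
\end{theorem}

\begin{corollary}\label{cor:tight}
\begin{enumerate}
\item[(a)] On $\{0,\dots,N\}$ with $N\ge10$ and $0<B\le N^{-3}$, the best CGP parameter of a protocol that is faithful for $Bs^2$ is $\Theta(B\log N)$.
\item[(b)] On $[0,1]$, let $b(s)/s^2$ be nondecreasing on $(0,1]$. A faithful protocol with a finite CGP parameter exists if and only if $\int_0^1b(s)s^{-3}ds<\infty$.
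\end{enumerate}
\end{corollary}
\begin{proof}
The upper bounds follow from Corollary~\ref{cor:log} and from Theorem~\ref{thm:cgp} with the profile $b(\min(s,1))$. For (a), take $h=1$ and $J=\lfloor\log_{10}N\rfloor$ to get $\rho\ge BJ/80$. For (b), suppose the integral diverges and a faithful $\rho$-CGP protocol exists. Fix $s_J\le1$ with $\rho s_J^2<1$ and let $J\to\infty$. By monotonicity of $b(s)/s^2$, the sum in Theorem~\ref{thm:line} diverges, which is a contradiction.
\end{proof}

We do not determine the best factor on the line for large $B$, the best dependence on $k$, or whether Theorem~\ref{thm:gp} is tight.

\section{Application to Range Counting}\label{sec:app}
Each of $n$ users holds a trajectory in $[N]^T$. Suppose the values $x_i(l)$ are independent, with $x_i(l)\sim\mu_l$ and $\mu_l(v)\le2/N$ for all $v$. For fixed nonempty intervals $\Gamma_l\subsetneq[N]$, the analyst wants $\theta_l=\mu_l(\Gamma_l)$ at each time $l$. The distributional assumption is used only for accuracy. The error of a protocol is the maximum of $\E(\hat\theta_l-\theta_l)^2$ over $l$ and over all such distributions.

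\subsection{Baseline Methods}
A protocol uses \emph{public budgeting} if, in each of a bounded number of rounds, the analyst uses the transcript to select a user, a component and a mechanism on that component, and receives an exact sample. This covers the baselines and the iterative elimination algorithms of \cite{LY26}, under any filter that decides from the transcript.

\begin{theorem}\label{thm:baseline}
Let $0<\rho\le N^{-2}$. A protocol with public budgeting that is $\rho$-CGP for each user has error $\Omega(\min\{T/(n\rho),N^{-2}\})$.
\end{theorem}
The proof is in Appendix~\ref{app:baseline}.

\subsection{Range Counting via the Individual Filter}
\begin{theorem}\label{thm:range}
For every $\rho>0$, Algorithm~\ref{alg} gives a $\rho$-CGP protocol that outputs $\hat\theta_l$ at time $l$ and has error
\[
O\Big(\frac1n+\frac{T/N+\log n}{n\rho}\Big).
\]
\end{theorem}
\begin{proof}
Use Theorem~\ref{thm:cgp}(c) with $B_0=0$ and $b(s)=Bs^{3/2}\mathbf 1\{s\ge1\}$, where $B=\rho/(2K)$. Since $\I_2(b)=2B$, the protocol is $\rho$-CGP. At time $l$, ask each user $\N(a\mathbf 1_{\Gamma_l}(v),1)$, where $a^2=2B/(37T/N+2\log n)$. Let $\hat\theta_l$ be the mean answer divided by $a$ and clipped to $[0,1]$.

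Let $\Delta_l$ be the distance from $x(l)$ to the nearest point with the opposite indicator value, and let $X_l=\Delta_l^{-3/2}\in[0,1]$. The charge is $c_l(x)=a^2X_l/(2B)$. At most four locations share a value of $\Delta_l$, so $\E X_l\le\frac8N\sum_{j\ge1}j^{-3/2}\le21/N$. Hence $\E e^{X_l}\le1+(e-1)\E X_l\le e^{37/N}$. By Markov's inequality, $\sum_lX_l>37T/N+2\log n$ has probability at most $n^{-2}$.

Thus, with probability at least $1-1/n$, every user stays solvent and every answer is exact. Coupling with exact answers bounds the error by $\frac1{4n}+\frac1{na^2}+\frac1n$.
\end{proof}

When $\rho\le N^{-2}$, $T\ge N\log n$ and $n\ge TN^2/\rho$, the two theorems are separated by a factor $\Omega(N)$. The choice of profile removes even the logarithmic loss of Corollary~\ref{cor:log}.

\appendix
\section{Missing Proofs}\label{app}

\subsection{Proofs for Lemmas~\ref{lm:tri} and~\ref{lm:comp}}\label{app:standard}
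For $\sigma_\infty$, both statements follow by adding log-likelihood ratios. For $\sigma$, we use the following consequence of H\"older's inequality \cite{BS16}, valid for $\alpha,\theta>1$:
\[
D_\alpha(P\|Q)\le\frac{\theta\alpha}{\theta\alpha-1}D_{\frac{\theta\alpha-1}{\theta-1}}(P\|R)+D_{\theta\alpha}(R\|Q).
\]
The right side is at most $\alpha\big(\frac\theta{\theta-1}\sigma(P,R)^2+\theta\sigma(R,Q)^2\big)$, whose infimum over $\theta$ is $\alpha(\sigma(P,R)+\sigma(R,Q))^2$. The other direction is symmetric. This proves Lemma~\ref{lm:tri}.

For Lemma~\ref{lm:comp}, let $L_t$ be the log-likelihood ratio of the transcripts after $t$ rounds. The factors due to the analyst and the other users cancel in it. Under the first interaction,
\[
\exp\Big((\alpha-1)L_t-\alpha(\alpha-1)\sum_{j\le t}\sigma(P_j,P'_j)^2\Big)
\]
is a supermartingale starting at $1$. Hence $\E e^{(\alpha-1)L_t}\le e^{\alpha(\alpha-1)c}$. The other direction is again symmetric.\qed

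\subsection{Proof for Lemma~\ref{lm:max}}\label{app:max}
Let $f:V\to\mathbb R$ be bounded on bounded sets. Define
\[
F_v(\tau)=\sup_{u\in\Ball(v,\tau)}f(u),\qquad \tilde f(v,\lambda)=\int_0^1F_v(\theta\lambda)\,d\theta .
\]
Then $\tilde f(v,0)=f(v)$. Take parameters as in Definition~\ref{def:smooth}, and let $o=\sup_{u\in\Ball(v,9s)}|f(u)-f(v)|$. Clearly $|\tilde f(v,\lambda)-f(v)|\le o$. Since $F_{v'}(\theta\lambda')\le F_v(\theta\lambda+2r)$,
\[
\tilde f(v',\lambda')-\tilde f(v,\lambda)\le\frac1\lambda\int_0^{2r}\big(F_v(\lambda+\tau)-F_v(\tau)\big)d\tau\le\frac{2r}{\lambda}\cdot2o\le8\frac rs\,o .
\]
The same bound holds with the two points exchanged, because all the balls involved lie in $\Ball(v,5s)$. So $\N(\tilde f(v,\lambda),1)$ is an $8$-smoothing.

For $\sigma_\infty$, fix $u_0\in V$, let $\mu=M(u_0)$, and put $f(u)=\log(dM(u)/d\mu)\in L^\infty(\mu)$. Then $\|f(u)-f(v)\|_\infty=\sigma_\infty(M(u),M(v))$. Repeat the argument with essential suprema of families of functions, and with the $L^\infty$ norm in the definition of $o$. The integrals exist because a bounded monotone $L^\infty$-valued function is Riemann integrable. Let $\tM(v,\lambda)$ have $\mu$-density proportional to $e^{\tilde f(v,\lambda)}$. Normalization at most doubles an $L^\infty$ distance between log-densities, which gives $\kappa=16$.\qed

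\subsection{Proof for Lemma~\ref{lm:doubling}}\label{app:doubling}
We need one lemma on geometric means and one on normalization.

\begin{lemma}\label{lm:geo}
Let $p_i$ be finitely many positive probability densities with $\sigma(p_i,p_j)\le\eta$. For a probability vector $w$, let $G_w=\prod_ip_i^{w_i}$. If $\|\sqrt w-\sqrt{w'}\|_2\le h$, then for all $\alpha>1$,
\[
\int G_w^\alpha G_{w'}^{1-\alpha}\le\exp\big(2\alpha(\alpha-1)h^2\eta^2\big).
\]
\end{lemma}
\begin{proof}
The integrand is $\prod_ip_i^{c_i}$ with $c=\alpha w-(\alpha-1)w'$. Let $\nu=\sum_ic_i^-$, so that $\sum_ic_i^+=1+\nu$. If $\nu=0$, H\"older's inequality bounds the integral by $1$. Otherwise,
\[
\prod_ip_i^{c_i}=\prod_{i,j}\big(p_i^{1+\nu}p_j^{-\nu}\big)^{c_i^+c_j^-/(\nu(1+\nu))}.
\]
The outer exponents sum to $1$, so H\"older's inequality bounds the integral by $e^{\nu(1+\nu)\eta^2}$.

It remains to bound $\nu$. The identity
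\[
c_i+\alpha(\alpha-1)\big(\sqrt{w_i}-\sqrt{w'_i}\big)^2=\big(\alpha\sqrt{w_i}-(\alpha-1)\sqrt{w'_i}\big)^2
\]
gives $\nu\le\alpha(\alpha-1)h^2$. Also $\nu\le\frac{\alpha-1}2\|w-w'\|_1\le(\alpha-1)h$. Thus $\nu+\nu^2\le2\alpha(\alpha-1)h^2$.
\end{proof}

\begin{lemma}\label{lm:norm}
Let $g,g'$ be positive functions with integrals $Z,Z'\in[1,\infty)$, and let $H\ge1$. Suppose that for all $\alpha>1$, both $\int g^\alpha(g')^{1-\alpha}$ and $\int(g')^\alpha g^{1-\alpha}$ are at most $e^{H+\alpha(\alpha-1)a^2}$. Then $\sigma(g/Z,g'/Z')^2\le108Ha^2$.
\end{lemma}
\begin{proof}
We may assume $a>0$, since the case $a=0$ follows by a limit. Let $P=g/Z$ and $Q=g'/Z'$. The product of $\int P^\alpha Q^{1-\alpha}$ and $\int Q^\alpha P^{1-\alpha}$ is $1/(ZZ')$ times the product of the two given integrals. Each of its factors is at least $1$, so each is at most $e^{2H+2\alpha(\alpha-1)a^2}$. By monotonicity in the order, for $\tau>0$ and in both directions,
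\begin{equation}\label{eq:order}
D_{1+\tau}\le D_{1+H\tau}\le\frac2\tau+2H(1+\tau)a^2 .
\end{equation}
Let $\tau_0>0$ solve $\tau_0(1+\tau_0)Ha^2=1$. For $\tau\ge\tau_0$, \eqref{eq:order} gives $D_{1+\tau}\le4(1+\tau)Ha^2$.

For $\tau\le\tau_0$, put $L=\log(P/Q)$ and
\[
F(\tau):=e^{\tau D_{1+\tau}(P\|Q)}+e^{\tau D_{1+\tau}(Q\|P)}-2
=4\int\sqrt{PQ}\,\sinh\frac{\tau|L|}2\,\sinh\frac{(1+\tau)|L|}2 .
\]
Since $\sinh(y)/y$ increases for $y>0$, the ratio $F(\tau)/(\tau(1+\tau))$ is nondecreasing. By \eqref{eq:order}, $F(\tau_0)\le2(e^4-1)<108$. So in both directions, $\tau D_{1+\tau}\le F(\tau)\le108\,\tau(1+\tau)Ha^2$.
\end{proof}

\paragraph{The construction.}
For $j\in\mathbb Z$, let $V_j$ be a maximal subset of $V$ with pairwise distances greater than $2^j$. An \emph{index} is a pair $i=(j,u)$ with $u\in V_j$. Let $p_i$ be the density of $M(u)$ with respect to one fixed distribution $M(u_0)$. These distributions have the same null sets, so we may take $p_i>0$. For $\xi=(v,\lambda)$ with $\lambda>0$, define
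\[
\phi_i(\xi)=\Big[\min\Big\{1,\ 2-\frac{\dist(v,u)}{2^j},\ \frac{2\lambda}{2^j}-1,\ 3-\frac\lambda{2^j}\Big\}\Big]_+ .
\]
If $\phi_i(\xi)>0$, then $\lambda/3<2^j<2\lambda$ and $\dist(v,u)<2^{j+1}$, so only finitely many $\phi_i(\xi)$ are nonzero. Some index has $\phi_i(\xi)=1$: take $2^j\le\lambda<2^{j+1}$ and $u\in V_j$ within $2^j$ of $v$.

Let $m=7k$, let powers of vectors be coordinatewise, and let $e_i$ be the coordinate vectors. At each $\xi$, put
\[
z=\frac{\phi^m}{\|\phi^m\|_2},\qquad z^i=\phi_ie_i+(1-\phi_i)z,\qquad w^i=\frac{(z^i)^2}{\|z^i\|_2^2},\qquad g_\xi=\max_iG_{w^i(\xi)} .
\]
All indices with $\phi_i=0$ give the same $w^i$, so the maximum has finitely many distinct terms. Each term has integral at most $1$ by H\"older's inequality. An index with $\phi_i=1$ contributes the term $p_i$. Thus $1\le\int g_\xi<\infty$. Let $\tM(\xi)$ have density $g_\xi/\int g_\xi$, and set $\tM(v,0)=M(v)$.

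\paragraph{The sets $W$.}
Let $\xi=(v,\lambda)$, $\xi'=(v',\lambda')$, $r$ and $s$ be as in Definition~\ref{def:smooth}. Every index that is nonzero at $\xi$ or $\xi'$ lies in
\[
A=\{(j,u):\ s/6<2^j<4s,\ u\in V_j\cap\Ball(v,9s)\}.
\]
At most five values of $j$ occur, so $|A|\le5\cdot216^k\le e^m$. Let $W(v,s)$ consist of the points $u$ that occur in $A$. It does not depend on $M$. The distributions $M(v)$ and $p_i$, $i\in A$, have pairwise distances at most $\eta:=2\omega(v,s)$.

\paragraph{The weights vary slowly.}
Primes denote values at $\xi'$. For $i\in A$, we have $|\phi_i-\phi'_i|\le2r/2^j\le\epsilon:=12r/s$. Let $\psi=\max(\phi,\phi')$ coordinatewise. Since $\sum_i\psi_i^{2m}\ge1$, H\"older's inequality gives
\[
\sum_i\psi_i^{2m-2}\le|A|^{1/m}\Big(\sum_i\psi_i^{2m}\Big)^{1-1/m}\le e\sum_i\psi_i^{2m}.
\]
By the mean value theorem,
\[
\|\phi^m-(\phi')^m\|_2\le m\epsilon\|\psi^{m-1}\|_2\le\sqrt{2e}\,m\epsilon\max\{\|\phi^m\|_2,\|(\phi')^m\|_2\}.
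\]
For nonzero vectors, $\big\|y/\|y\|-y'/\|y'\|\big\|\le2\|y-y'\|/\max\{\|y\|,\|y'\|\}$. Hence $\|z-z'\|_2\le5m\epsilon$, and so $\|z^i-(z^i)'\|_2\le(5m+2)\epsilon$. Also $\|z^i\|_2^2\ge\phi_i^2+(1-\phi_i)^2\ge1/2$. Normalizing once more, we get for every index $i$
\[
\big\|\sqrt{w^i(\xi)}-\sqrt{w^i(\xi')}\big\|_2\le2\sqrt2(5m+2)\epsilon\le h:=180\,m\,r/s .
\]

\paragraph{The two inequalities.}
Fix an output, and let $i$ attain the maximum in $g_\xi$ there. Since $g_{\xi'}\ge G_{w^i(\xi')}$ and $1-\alpha<0$, we have $g_\xi^\alpha g_{\xi'}^{1-\alpha}\le G_{w^i(\xi)}^\alpha G_{w^i(\xi')}^{1-\alpha}$ at that output. All indices outside $A$ give the same term. Summing over $A$ and one index outside it, Lemma~\ref{lm:geo} yields
\[
\int g_\xi^\alpha g_{\xi'}^{1-\alpha}\le e^{m+1}\exp\big(2\alpha(\alpha-1)h^2\eta^2\big),
\]
and likewise with $\xi,\xi'$ exchanged. Lemma~\ref{lm:norm}, with $H=m+1$ and $a^2=2h^2\eta^2$, now gives
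\[
\sigma(\tM(\xi),\tM(\xi'))^2\le Ck^3(r/s)^2\omega(v,s)^2 .
\]
This is \eqref{eq:s2}. For \eqref{eq:s1}, add the density $p_*$ of $M(v)$ to the family. Repeat the argument with every $w^i(\xi')$ replaced by the point mass at $*$, so that $g_{\xi'}$ becomes $p_*$, and with $h=\sqrt2$. This gives $\sigma(\tM(\xi),M(v))^2\le Ck\,\omega(v,s)^2$.\qed

\subsection{Proof for Theorem~\ref{thm:line}}\label{app:line}
Assume $\rho s_J^2\le1$, since otherwise there is nothing to prove. We ask one query per scale, from fine to coarse, and number the queries $j=0,\dots,J-1$.

\paragraph{The queries.}
Call an odd integer $i\in(0,10^{J-j})$ \emph{good for $j$} if $\dist(i,10^m\mathbb Z)\ge2^m$ for all $1\le m\le J-j$. The condition for one $m$ excludes a fraction $2\cdot5^{-m}$ of the odd integers. These fractions sum to at most $1/2$, so at least $10^{J-j}/4$ integers are good. Let $A_j$ be the union of the open intervals of radius $s_j/2$ around $is_j$, over all good $i$. Query $j$ is $\N(f_j(v),1)$, where
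\[
f_j=a_j\mathbf 1_{A_j},\qquad a_j^2=b(s_j/2).
\]

Let $t<J$, let $v\in[0,s_J]$ be a multiple of $s_t$, and write $j=t-m$ with $0\le m\le t$. Then $f_j$ is constant on the open interval of radius $2^ms_j/2$ around $v$. For $m=0$ this is immediate. For $m\ge1$ it holds because each good center is at distance at least $2^ms_j$ from $v$. Therefore
\[
c_j(v)\le\frac{b(s_j/2)}{2\,b(2^ms_j/2)}\le\frac{4^{-m}}2 .
\]
These charges sum to less than $1$, so $v$ is solvent at time $t$.

\paragraph{The mean answers must vary.}
For a grid point $v$, let $Q_v$ be the distribution of the answer vector $Y$. The input $0$ is always solvent and $f_j(0)=0$, so $Q_0=\N(0,I_J)$. By absolute continuity, every $Q_v$ lives on $\mathbb R^J$. For a unit vector $\theta$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:second}
\E_{Q_v}\langle\theta,Y\rangle^2\le\sqrt3\,e^{D_2(Q_v\|Q_0)/2}\le\sqrt3\,e .
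\end{equation}
In particular, $g(v):=\E_{Q_v}Y$ exists. By faithfulness, $g_j=f_j$ on the multiples of $s_j$. For each good $i$, the function $g_j$ therefore changes by $a_j$ across each of the two blocks of $10^j$ grid steps adjacent to $is_j$. These blocks do not overlap. Summing over $v=0,h,\dots,s_J-h$ and using Cauchy--Schwarz in each block,
\begin{equation}\label{eq:vary}
\sum_v\|g(v+h)-g(v)\|^2\ge\sum_j\frac{10^{J-j}}2\cdot\frac{a_j^2}{10^j}=\frac{10^Jh^2}2\sum_j\frac{a_j^2}{s_j^2}.
\end{equation}

\paragraph{Privacy limits the variation.}
Since $\rho h^2\le10^{-2}$, we have $\chi^2(Q_{v+h}\|Q_v)\le e^{2\rho h^2}-1\le2.03\rho h^2$. By Cauchy--Schwarz and \eqref{eq:second}, every unit vector $\theta$ satisfies
\[
\langle\theta,g(v+h)-g(v)\rangle^2\le\chi^2(Q_{v+h}\|Q_v)\,\E_{Q_v}\langle\theta,Y\rangle^2\le10\rho h^2 .
\]
So the left side of \eqref{eq:vary} is at most $10^{J+1}\rho h^2$, and the theorem follows.\qed

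\subsection{Proof for Theorem~\ref{thm:baseline}}\label{app:baseline}
Let $\PP_0$ be the distribution of the transcript when all data are uniform. Each query reads one value $x_i(l)$. So, given the data, the transcript has density $\prod_{i,l}p_{i,l}(x_i(l))$ with respect to $\PP_0$, where $p_{i,l}$ depends on the transcript and has average $1$ over $[N]$. By CGP, these factors are almost surely positive. Choose adjacent points $v_l^+\in\Gamma_l$ and $v_l^-\notin\Gamma_l$, and let $u_{i,l}^\pm=p_{i,l}(v_l^\pm)$. We claim that for every user $i$,
\begin{equation}\label{eq:info}
\sum_l\E_0(u_{i,l}^+-u_{i,l}^-)^2\le C\rho .
\end{equation}

Fix $i$, drop it from the notation, and keep the other users uniform. The map $(P,Q)\mapsto\int P^\alpha Q^{1-\alpha}$ is jointly convex. Hence any two distributions of this user's data give transcripts with $\sigma^2\le\rho N^2\le1$.

For $\epsilon\in\{\pm1\}^T$, let $\PP_\epsilon$ be the transcript distribution when the user holds $(v_l^{\epsilon_l})_l$. Then $\sigma(\PP_\epsilon,\PP_{-\epsilon})^2\le\rho$, and the log-likelihood ratio is $L_\epsilon=\sum_l\epsilon_l\log(u_l^+/u_l^-)$. Thus $\E_{\PP_\epsilon}e^{\tau L_\epsilon}\le e^{\tau(\tau+1)\rho}$ for $\tau\ge0$ and for $\tau\le-1$. Taking $\tau=\pm\rho^{-1/2}$ gives $\E_{\PP_\epsilon}L_\epsilon^8\le C\rho^4$. Since $D_2(\PP_0\|\PP_\epsilon)\le2$, Cauchy--Schwarz gives $\E_0L_\epsilon^4\le C\rho^2$. Averaging over $\epsilon$ and using Jensen's inequality,
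\begin{equation}\label{eq:logs}
\E_0\Big(\sum_l\log^2(u_l^+/u_l^-)\Big)^2\le C\rho^2 .
\end{equation}

For $A\subseteq[T]$, the product $Z_A=\prod_{l\in A}u_l^+$ is the transcript density when the components in $A$ equal $v_l^+$ and the rest are uniform. So $\E_0Z_A^{\pm8}\le C$, and by Cauchy--Schwarz $\E_0(Z_A/Z_{A^c})^4\le C$. The average of $(Z_A/Z_{A^c})^4$ over $A$ is
\[
\prod_l\cosh(4\log u_l^+)\ge\tfrac12\max_l(u_l^+)^4 .
\]
Hence $\E_0\max_l(u_l^+)^4\le C$, and likewise for $u^-$. Now use $|u^+-u^-|\le\max(u^+,u^-)\,|\log(u^+/u^-)|$. Together with \eqref{eq:logs} and Cauchy--Schwarz, this proves \eqref{eq:info}.

By \eqref{eq:info}, some $l$ has $\sum_i\E_0(u_{i,l}^+-u_{i,l}^-)^2\le Cn\rho/T$. In $\mu_l$, move mass $\gamma\le1/(2N)$ from $v_l^-$ to $v_l^+$. This changes $\theta_l$ by $\gamma$. The new transcript distribution $\PP_1$ has density $\prod_i(1+y_i)$, where $y_i=\gamma(u_{i,l}^+-u_{i,l}^-)$ satisfies $|y_i|\le1/2$ and $\E_0y_i=0$. Since $-\log(1+y)\le-y+y^2$ for $|y|\le1/2$,
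\[
\mathrm{KL}(\PP_0\|\PP_1)\le C\gamma^2n\rho/T .
\]
Take $\gamma^2=\min\{1/(4N^2),\,T/(2Cn\rho)\}$. By Pinsker's inequality, $\PP_0$ and $\PP_1$ are within $1/2$ in total variation. Under one of them, any estimator misses $\theta_l$ by at least $\gamma/2$ with probability at least $1/4$. Its error is therefore at least $\gamma^2/16$.\qed

\end{document}
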